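\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}

\def\A{{\bf A}}\def\I{{\bf I}}\def\M{{\bf M}}\def\P{{\bf P}}\def\Q{{\bf Q}}
\def\S{{\bf S}}\def\Z{{\bf Z}}\def\0{{\bf 0}}\def\R{\mathbb{R}}\def\T{{\rm T}}
\def\a{{\bf a}}\def\b{{\bf b}}\def\c{{\bf c}}\def\d{{\bf d}}\def\e{{\bf e}}
\def\g{{\bf g}}\def\q{{\bf q}}\def\r{{\bf r}}\def\s{{\bf s}}\def\v{{\bf v}}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\bxi{{\boldsymbol\xi}}\def\bze{{\boldsymbol\zeta}}\def\bet{{\boldsymbol\eta}}
\def\bde{{\boldsymbol\delta}}
\def\cF{{\cal F}}\def\cN{{\cal N}}\def\cW{{\cal W}}
\DeclareMathOperator{\spr}{spr}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A polynomial arc-search interior-point algorithm for nonconvex quadratic programs whose weighted central paths exist}
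\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence proof of Yang's arc-search algorithm for nonlinear optimization assumes that the reduced KKT matrix has a bounded inverse on a wide neighborhood, and its rate depends on that bound. We ask what can be achieved if the matrix is only known to be nonsingular. For a nonconvex quadratic program over a polytope with $p$ inequalities, we show that nonsingularity on a neighborhood of width $\beta$ is equivalent to the existence of a continuous family of weighted central paths. Under this condition, an arc-search algorithm reaches relative accuracy $\epsilon$ in $O(\sqrt p\,\beta^{-1}\ln^2(p/\epsilon))$ iterations. No condition number enters the bound. In particular, the problem is solved to global optimality whenever the barrier function has a unique global minimizer for all weights within a fixed ratio of each other. Up to logarithms, the factor $\beta^{-1}$ is optimal for methods that move along line segments in the neighborhood. With convex quadratic constraints, no such bound holds for segments or ellipses.
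\end{abstract}

\section{Introduction}

Interior-point methods solve a convex quadratic program with $p$ inequalities in $O(\sqrt p\ln(1/\epsilon))$ iterations, whether they search along lines \cite{ma89} or along ellipses \cite{yang11}. Without convexity, global minimization is NP-hard \cite{pv91}. Finding a KKT point is CLS-complete \cite{fghs24}, even with two negative eigenvalues \cite{land26}, and the known bounds for general nonconvex problems grow like a power of $1/\epsilon$ \cite{ds24,ye98}. Path-following methods for nonconvex problems are usually analyzed under an assumption on the KKT matrix \cite{ettz96,yiy22,yang24}. In Yang's paper \cite{yang24} this is Assumption (B3), which requires the reduced KKT matrix to be invertible, with a bounded inverse, on a wide neighborhood. Invertibility makes the curve followed by the algorithm exist. The bound on the inverse gives the step size, and so the iteration count inherits a constant that can be arbitrarily large.

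We ask whether invertibility alone controls the number of iterations. For quadratic programs over polytopes it does. We prove that (a) nonsingularity on a neighborhood of the central path holds exactly when the weighted centers can be chosen continuously, and it holds in particular when the weighted barrier functions have unique global minimizers (Theorem~\ref{thm:equiv}); (b) under this condition, with a neighborhood of fixed width, an arc-search algorithm attains the convex iteration bound up to logarithmic factors (Theorem~\ref{thm:main}); and (c) the dependence on the width is optimal for line searches, and the restriction to linear constraints is necessary (Theorem~\ref{thm:lower} and Proposition~\ref{prop:qcqp}). The problems covered may have exponentially many local minimizers.

The closest results known to us need a quantitative substitute for convexity. For complementarity problems, the bounds of \cite{int10,kmny91} are polynomial in the parameter of the matrix class $P_*(\kappa)$, and those of \cite{yp91} depend on a condition number. Neuenhofen \cite{neu18} treats a nonconvex quadratic plus a fixed barrier on a box, where the barrier restores convexity. We know of no earlier bound for nonconvex quadratic programs that is polylogarithmic in $1/\epsilon$ and follows from nonsingularity alone.

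Several ingredients are borrowed. The ellipse and its two linear systems are those of \cite{yang11,yang24}. Parametrizing the interior by complementarity products is standard for $P_0$ problems \cite{kmny91}. The midpoint argument for quadratic maps comes from the degree-two case of the Jacobian conjecture \cite{bcw82}. Our curve belongs to an inverse barrier of small exponent, which den Hertog, Roos and Terlaky \cite{hrt94} studied for linear programming. Lemma~\ref{lem:self} is a matrix version of Glaeser's inequality for nonnegative functions \cite{gla63}. The lower bound counts segments in a neighborhood, as in \cite{abgj18}, on a polytope of Klee--Minty type \cite{km72}.

Section~\ref{sec:problem} describes the problem and characterizes the assumption. Section~\ref{sec:algorithm} states the algorithm, and Section~\ref{sec:convergence} analyzes it. Section~\ref{sec:hard} gives the two lower bounds, and Section~\ref{sec:conclusions} concludes.

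\section{Problem description}\label{sec:problem}

Vectors and matrices are set in bold. The diagonal matrices built from $\s$ and $\z$ are $\S$ and $\Z$, the all-ones vector is $\e$, and $\a\circ\b$ is the componentwise product. For a positive vector $\w$, let
\[
\spr(\w)=\ln\bigl(\max_i w_i/\min_i w_i\bigr).
\]
We consider the problem
\begin{equation}\label{QP}
\min\ f(\x)=\tfrac12\x^{\T}\Q\x+\c^{\T}\x
\quad\text{s.t.}\quad \s=\A\x-\b\ge\0,
\end{equation}
where $\A\in\R^{p\times n}$ and $\Q$ is any symmetric matrix. Linear equalities can be eliminated beforehand. We assume throughout that the feasible set is bounded and contains a point with $\s>\0$. Thus $\A$ has rank $n$ and $p\ge2$. We fix a number $\Gamma>0$ such that
\begin{equation}\label{Gamma}
(\x-\x')^{\T}\Q(\x-\x')\ge-\Gamma\qquad\text{for all feasible }\x,\x'.
\end{equation}

The strictly feasible primal-dual points form the set
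\[
\cF=\{\v=(\x,\s,\z):\ \s=\A\x-\b>\0,\ \ \Q\x+\c=\A^{\T}\z,\ \ \z>\0\},
\]
which is open in an affine space of dimension $p$. The \emph{weight vector} of $\v$ is $\w=\pi(\v)=\Z\s$. A point $\v\in\cF$ has weight vector $\w$ exactly when $\z=\S^{-1}\w$ and $\x$ is a critical point of
\[
B_{\w}(\x)=f(\x)-\sum_{i=1}^p w_i\ln s_i .
\]
The Hessian of $B_\w$ at this point is the matrix of (B3),
\[
\M=\Q+\A^{\T}\S^{-1}\Z\A .
\]
A tangent vector $(\Delta\x,\Delta\s,\Delta\z)$ of $\cF$ lies in the kernel of $\pi'(\v)$ when $\Z\Delta\s+\S\Delta\z=\0$. Eliminating $\Delta\s$ and $\Delta\z$ shows that $\pi'(\v)$ is singular if and only if $\M$ is. For $\v^0\in\cF$, the curve followed in \cite{yang24} is the weighted central path $\pi(\v(t))=t\,\pi(\v^0)$.

\begin{lemma}\label{lem:proper}
The map $\pi:\cF\to\R^p_{++}$ is proper. If $\min_iw_i>\Gamma/4$, there is exactly one $\v\in\cF$ with $\pi(\v)=\w$. It depends continuously on $\w$ and has $\M\succ\0$.
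\end{lemma}
\begin{proof}
Fix $\bar\x$ with $\bar\s=\A\bar\x-\b>\0$. On $\cF$ we have
\begin{equation}\label{zbound}
\z^{\T}\bar\s=\e^{\T}\w+\nabla f(\x)^{\T}(\bar\x-\x).
\end{equation}
If $\w$ stays in a compact subset of $\R^p_{++}$, then $\z$ and $\s$ are bounded, and $z_is_i=w_i$ keeps both away from zero. Hence $\pi$ is proper.

If $\x$ is interior and $\|\S^{-1}\A\y\|=1$, then $\x\pm\y$ are feasible, so $4\y^{\T}\Q\y\ge-\Gamma$. For $\min_iw_i>\Gamma/4$ it follows that $\nabla^2B_\w\succ\0$ everywhere. Since $B_\w$ tends to infinity at the boundary, the remaining claims follow.
\end{proof}

For $\beta>0$, define the open convex cone and the wide neighborhood
\[
\cW(\beta)=\{\w>\0:\spr(\w)<\beta\},\qquad
\cN(\beta)=\{\v\in\cF:\pi(\v)\in\cW(\beta)\}.
\]
By Lemma~\ref{lem:proper}, the points of $\cN(\beta)$ with $\min_iw_i>\Gamma/4$ lie in one connected component. We call it $\cN_0(\beta)$. It is the component in which the central path leaves the analytic center.

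\begin{theorem}\label{thm:equiv}
Consider the following conditions.
\begin{itemize}
\item[(A1)] $\M$ is nonsingular on $\cN(\beta)$.
\item[(A2)] For every $\w\in\cW(\beta)$, the function $B_\w$ has only one global minimizer.
\item[(A3)] There is a continuous map $\v(\cdot):\cW(\beta)\to\cF$ with $\pi(\v(\w))=\w$.
\item[(A4)] $\M$ is nonsingular on $\cN_0(\beta)$.
\end{itemize}
Then (A1) $\Rightarrow$ (A2) $\Rightarrow$ (A3) $\Leftrightarrow$ (A4). Under (A3), the map $\v(\cdot)$ is a diffeomorphism onto $\cN_0(\beta)$, we have $\M\succ\0$ there, and $\x(\mu\e)$ converges to a KKT point $\x^*$ as $\mu\to0$. Under (A2), $\x^*$ is a global minimizer of (\ref{QP}).
\end{theorem}
\begin{proof}
Suppose that $\M$ is nonsingular on a component of $\cN(\beta)$. The restriction of $\pi$ to this component is a proper local diffeomorphism into $\cW(\beta)$, hence a covering. Since $\cW(\beta)$ is convex, it is a diffeomorphism onto $\cW(\beta)$. The component therefore contains points with large weights, so it equals $\cN_0(\beta)$, and $\M\succ\0$ on it by connectedness. This proves (A4) $\Rightarrow$ (A3). It also shows that under (A1) each $B_\w$ has only one critical point, which gives (A2).

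Under (A2), let $\v(\w)$ correspond to the global minimizer. If $\w^j\to\w$, the points $\v(\w^j)$ stay in a compact set by Lemma~\ref{lem:proper}, and each accumulation point minimizes $B_\w$. So (A3) holds.

Assume (A3). The image of $\v(\cdot)$ is connected. It is closed in $\cN(\beta)$, being the fixed-point set of $\v(\pi(\cdot))$. It is open by invariance of domain, since $\v(\cdot)$ is injective and $\dim\cF=p$. It contains points with large weights, so it equals $\cN_0(\beta)$, and $\pi$ is injective on this open set. If $\M$ were singular at one of its points $\v$, a nonzero $\Delta\v$ in the kernel of $\pi'(\v)$ would give
\[
\pi(\v+\lambda\Delta\v)=\pi(\v)+\lambda^2\Delta\z\circ\Delta\s=\pi(\v-\lambda\Delta\v)
\]
for all small $\lambda$. This contradiction proves (A4).

The curve $\v(\mu\e)$ is semialgebraic, and it is bounded for $\mu\le1$ by (\ref{zbound}). So it has a limit, which satisfies the KKT conditions. Under (A2), $B_{\mu\e}(\x(\mu\e))\le B_{\mu\e}(\x')$ for every interior $\x'$. The slacks are bounded above, and letting $\mu\to0$ gives $f(\x^*)\le f(\x')$.
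\end{proof}

We call (\ref{QP}) \emph{$\beta$-traceable} if (A3), or equivalently (A4), holds.

\begin{remark}
The neighborhood $\Omega(\epsilon)$ of \cite{yang24} is given by $\epsilon\le\phi(\v)\le\phi(\v^0)$ and $\min(\Z\s)\ge\frac12\min(\Z^0\s^0)\,\phi(\v)/\phi(\v^0)$, where $\phi$ is the squared KKT residual. On $\cF$ we have $\phi=\|\w\|^2$. Let $\v^0\in\cF$ have $\mu_0=\min_iw_i^0\ge\Gamma$. A point of $\cN(1/2)$ with $\max_iw_i\le\mu_0$ satisfies $\phi(\v)/\phi(\v^0)\le\max_iw_i/\mu_0$, so it lies in some $\Omega(\epsilon)$. All other points of $\cN(1/2)$ have $\min_iw_i>\Gamma/4$. Hence the invertibility part of (B3), assumed for every $\epsilon$, implies (A1) with $\beta=1/2$.
\end{remark}

\begin{remark}
Traceability does not bound $\M^{-1}$. For $f=x_1x_2$ on $[0,1]^2$, every $B_\w$ is strictly convex in $(\ln x_1,\ln x_2)$, so (A2) holds for all $\beta$. On the central path, the smaller eigenvalue of $\M$ is asymptotic to $\sqrt\mu$.

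Nor does it exclude spurious local minimizers. For $f=-\frac12\sum_i(x_i^2+x_i)$ on $[-1,1]^n$, all $2^n$ vertices are strict local minimizers. Each coordinate of a critical point of $B_\w$ is a zero of a function
\[
\psi(x)=-x-\tfrac12-\frac{w_1}{1+x}+\frac{w_2}{1-x}.
\]
Let $\w\in\cW(1/2)$. If $\min(w_1,w_2)\ge1/2$, then $\psi$ is strictly increasing. If $\min(w_1,w_2)\le1/2$, then $\psi(1/4)<0$, and $\psi'>-1+(x+\frac12)/(1-x)>0$ at every zero in $(1/4,1)$, so this interval contains exactly one zero. These zeros give a continuous selection, and the problem is $\frac12$-traceable.
\end{remark}

\section{The arc-search interior-point algorithm}\label{sec:algorithm}

Fix $\beta,\epsilon\in(0,\frac12]$ and set
\begin{equation}\label{param}
\Lambda=\ln(400p^2/\epsilon)>8,\qquad \rho=\frac{\beta}{8\Lambda}<\frac1{100},\qquad \kappa=10^{-3}.
\end{equation}
The initial point is any $\v^0\in\cF$ with
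\begin{equation}\label{start}
\spr(\w^0)\le\beta/2,\qquad \mu_0:=\min_iw^0_i\ge\Gamma .
\end{equation}
It lies in $\cN_0(\beta)$, and finding it is a convex problem. Newton's method for the analytic center provides $\x^0$ and $\z'$ with $\A^{\T}\z'=\0$ and $\|\S^0\z'-\e\|\le\beta/10$. Solve $\A^{\T}\z''=\nabla f(\x^0)$, and take $\z^0=\lambda\z'+\z''$ with $\lambda=2\Gamma+10\|\S^0\z''\|_\infty/\beta$.

We do not follow the weighted central path through $\v^0$, because $\M$ may be almost singular on it. Write $\hat s_i=s_i/s_i^0$ and $\hat z_i=z_i/z_i^0$. We follow the curve
\begin{equation}\label{curve}
\hat z_i\,\hat s_i^{\,1+\rho}=t,\qquad i=1,\dots,p,
\end{equation}
and measure the error by $r_i(\v,t)=\ln(\hat z_i\hat s_i^{\,1+\rho}/t)$. The exponent is so close to one that this curve stays in $\cN(\beta)$ for $t\ge\epsilon$. Its linearization is
\begin{equation}\label{system}
\begin{bmatrix}\Q&\0&-\A^{\T}\\ \A&-\I&\0\\ \0&(1+\rho)\Z&\S\end{bmatrix}
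\begin{bmatrix}\Delta\x\\ \Delta\s\\ \Delta\z\end{bmatrix}
=\begin{bmatrix}\0\\ \0\\ \Z\S\d\end{bmatrix},
\end{equation}
whose solution we denote by $\bde(\d)$. Apart from the factor $1+\rho$, this is the matrix of \cite{yang24}, with its duplicate multiplier removed. The system reduces to
\[
\M_\rho\Delta\x=\A^{\T}\Z\d,\qquad \M_\rho=\M+\rho\,\A^{\T}\S^{-1}\Z\A .
\]
Thus $\M\succ\0$ gives an explicit lower bound for $\M_\rho$.

At a point with $\M\succ\0$, let $\mu=\min_iw_i$ and
\[
\langle\a,\b\rangle=\frac1\mu\sum_iw_ia_ib_i,\qquad \P=\S^{-1}\A\M_\rho^{-1}\A^{\T}\Z .
\]
The matrix $\P$ is self-adjoint and positive semidefinite for this inner product. We put
\[
|\a|^2=\langle\a,\a\rangle,\qquad [\a]^2=\langle\a,\P\a\rangle,\qquad
\|\a\|_\v^2=|\a|^2+[\a]^2 .
\]
The last norm determines the step size.

\begin{algorithm}\label{alg}{\bf (Arc search along the curve (\ref{curve}))}
\begin{algorithmic}[1]
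\STATE Set the parameters by (\ref{param}), choose $\v^0$ as in (\ref{start}), and let $t_0=1$.
\FOR{$k=0,1,2,\ldots$}
\STATE If $t_k\le\epsilon$, stop.
\STATE Factor $\M_\rho$ at $\v^k$ and set $h_k=4\kappa\rho/\|\e\|_{\v^k}$.
\STATE Set $\d_1=\r(\v^k,t_k)+h_k\e$ and $\dot\v=\bde(\d_1)$.
\STATE Set $\d_2=-2(\Z^k\S^k)^{-1}(\dot\z\circ\dot\s)$ and $\ddot\v=\bde(\d_2)$.
\STATE On the ellipse $\v^k(\alpha)=\v^k-\dot\v\sin\alpha+\ddot\v(1-\cos\alpha)$, take $\v^{k+1}=\v^k(\pi/2)$.
\STATE Set $t_{k+1}=t_k\exp(-h_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration uses one factorization and three solves. The analysis also covers the \emph{line variant}, in which $\d_2=\0$. The iteration bound comes from the choice of the curve and of $h_k$, and it does not need the second derivative.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

In this section we assume that (\ref{QP}) is $\beta$-traceable. We first show that points near the curve (\ref{curve}) lie well inside the neighborhood.

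\begin{lemma}\label{lem:bounds}
Let $\v\in\cF$, $t\in[\epsilon/2,1]$ and $\|\r(\v,t)\|_\infty\le\rho$. Then
\[
\frac{\epsilon}{56p}\le\hat s_i\le7p,\qquad \spr(\w)\le\beta-5\rho,\qquad \frac{t\mu_0}2\le w_i\le2t\mu_0 .
\]
\end{lemma}
\begin{proof}
We have $(\s-\s^0)^{\T}(\z-\z^0)=(\x-\x^0)^{\T}\Q(\x-\x^0)\ge-\mu_0$, that is,
\begin{equation}\label{mono}
\sum_iw_i^0(\hat s_i+\hat z_i)\le\sum_iw_i^0(1+\hat s_i\hat z_i)+\mu_0 .
\end{equation}
The weighted arithmetic-geometric mean inequality gives
\[
\hat s_i\hat z_i=(t\exp r_i)^{1/(1+\rho)}\,\hat z_i^{\,\rho/(1+\rho)}\le2+\hat z_i/2 .
\]
Since $\mu_0\le w_i^0\le2\mu_0$, it follows that $\sum_i(\hat s_i+\hat z_i/2)\le7p$. Hence $\hat s_i^{\,1+\rho}=t\exp(r_i)/\hat z_i\ge\epsilon/(56p)$, and the first claim follows.

The numbers $\ln\hat s_i$ therefore lie in an interval that contains $0$ and has length at most $\Lambda$. From
\begin{equation}\label{wformula}
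w_i=t\,w_i^0\exp(r_i)\,\hat s_i^{\,-\rho}
\end{equation}
we get $\spr(\w)\le\beta/2+2\rho+\beta/8\le\beta-5\rho$, and also $|\ln(w_i/(t\mu_0))|\le\frac14+\rho+\frac1{16}<\ln2$.
\end{proof}

In the next three lemmas, $\v\in\cN_0(\beta)$ satisfies $\spr(\w)\le\beta-5\rho$. For $\bde(\d)=(\Delta\x,\Delta\s,\Delta\z)$ we write
\[
\bxi=\S^{-1}\Delta\s=\P\d,\qquad \bze=\Z^{-1}\Delta\z=\d-(1+\rho)\bxi,\qquad \gamma=\|\d\|_\v/\rho .
\]
For $\y\in\R^n$ we write $\bet=\S^{-1}\A\y$ and
\[
m(\y)=\y^{\T}\M_\rho\y/\mu=\y^{\T}\M\y/\mu+\rho|\bet|^2 .
\]
The definition of $\P$ gives
\begin{equation}\label{dual}
m(\Delta\x)=[\d]^2,\qquad [\a]=\max\{\langle\a,\bet\rangle:m(\y)\le1\}.
\end{equation}
We also use $\|\a\|_\infty\le|\a|$ and its consequence $|\a\circ\b|\le|\a|\,|\b|$.

\begin{lemma}\label{lem:linear}
We have $|\bxi|\le\gamma\sqrt\rho$, $|\bze|\le\gamma\sqrt\rho$ and $|\bxi+\bze|\le\gamma\rho$. Every $\a$ satisfies $[\a]\le|\a|/\sqrt\rho$ and $\|\a\|_\v\le1.01|\a|/\sqrt\rho$.
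\end{lemma}
\begin{proof}
Since $\M\succ\0$, we have $\langle\d,\P\d\rangle=m(\Delta\x)\ge\rho|\P\d|^2$. So the eigenvalues $\lambda$ of $\P$ lie in $[0,1/\rho]$, which gives the bounds on $\a$. On this interval $(1-\rho\lambda)^2\le1$. The convex functions $\lambda^2$ and $(1-(1+\rho)\lambda)^2$ are at most $(1+\lambda)/\rho$ at both endpoints, hence throughout. Expanding $\d$ in eigenvectors of $\P$ gives the other bounds.
\end{proof}

Lemma~\ref{lem:linear} alone only yields $\|\bxi\circ\bxi\|_\v=O(\gamma^2\sqrt\rho)$. The next lemma gains a factor $\sqrt\rho$ by using traceability a second time. As $\M$ stays positive definite on both sides of $\v$, it must vary slowly in the directions in which it is small.

\begin{lemma}\label{lem:self}
If $\gamma\le1$, then $\v+\bde(\d)\in\cN_0(\beta)$. For all $\d$ and $\y$,
\begin{equation}\label{self}
|\langle\bxi,\bet\circ\bet\rangle|\le2\gamma\,m(\y),\qquad \|\bxi\circ\bxi\|_\v\le3\gamma^2\rho .
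\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma\le1$ and $\v^+=\v+\bde(\d)$. By Lemma~\ref{lem:linear}, $|\xi_i|,|\zeta_i|\le0.1$, so $\v^+\in\cF$. Moreover,
\begin{align}
\left|\frac{w_i^+}{w_i}-1\right|&=|\xi_i+\zeta_i+\xi_i\zeta_i|\le2\gamma\rho,\label{wchange}\\
\left|\frac{z_i^+/s_i^+}{z_i/s_i}-1+2\xi_i\right|&=\frac{|\xi_i+\zeta_i+2\xi_i^2|}{1+\xi_i}\le4\gamma\rho .\label{dchange}
\end{align}
By (\ref{wchange}), $\spr(\w^+)<\spr(\w)+5\rho\le\beta$. The same holds on the whole segment from $\v$ to $\v^+$, so $\v^+\in\cN_0(\beta)$.

By homogeneity it suffices to prove (\ref{self}) for $\gamma=1$. We have $\M\succ\0$ at both points $\v\pm\bde(\d)$, and (\ref{dchange}) gives
\[
\pm2\langle\bxi,\bet\circ\bet\rangle\le\y^{\T}\M\y/\mu+4\rho|\bet|^2\le4m(\y).
\]
This is the first inequality. The corresponding symmetric bilinear form then satisfies
\[
|\langle\bxi,\bet\circ\bet'\rangle|\le2\sqrt{m(\y)m(\y')}.
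\]
Taking $\y'=\Delta\x$ and using (\ref{dual}), we get $[\bxi\circ\bxi]\le2[\d]\le2\rho$. Together with $|\bxi\circ\bxi|\le\rho$, this proves the second inequality.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\gamma\le1/20$, $\v^+=\v+\bde(\d)$ and $\q=\r(\v^+,t)-\r(\v,t)-\d$. Then
\[
\|\q\|_\v\le5\gamma^2\rho,\qquad\|\bxi\circ\bze\|_\v\le5\gamma^2\rho,\qquad
\|\a\|_{\v^+}\le2\|\a\|_\v\quad\text{for all }\a .
\]
\end{lemma}
\begin{proof}
We have $q_i=\ln(1+\zeta_i)-\zeta_i+(1+\rho)(\ln(1+\xi_i)-\xi_i)$. By Taylor's formula,
\[
|q_i+\xi_i^2|\le\tfrac12|\zeta_i+\xi_i|\,|\zeta_i-\xi_i|+\tfrac\rho2\xi_i^2+|\zeta_i|^3+(1+\rho)|\xi_i|^3 .
\]
Lemma~\ref{lem:linear} gives $|\q+\bxi\circ\bxi|\le1.5\gamma^2\rho^{3/2}$ and $|\bxi\circ\bze+\bxi\circ\bxi|\le\gamma^2\rho^{3/2}$. Both vectors therefore have $\v$-norm at most $2\gamma^2\rho$. The first two claims now follow from (\ref{self}).

By (\ref{self}) and (\ref{dchange}),
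\[
\y^{\T}(\M_\rho^+-\M_\rho)\y/\mu\ge-8(1+\rho)\gamma\,m(\y),
\]
so $\M_\rho^+\succeq\frac12\M_\rho$. By (\ref{wchange}), each weight changes by a factor in $[0.999,1.001]$. Since $\Z^+\a=\Z(\a+\bze\circ\a)$ and $[\bze\circ\a]\le\gamma|\a|$, we obtain
\[
\|\a\|_{\v^+}^2\le1.01|\a|^2+2.01([\a]+\gamma|\a|)^2\le4\|\a\|_\v^2 .\qedhere
\]
\end{proof}

A single step $h_k$ is short when $E_k=\|\e\|_{\v^k}$ is large. We control these numbers on average through the inverse barrier
\[
\Psi(\v)=\sum_i\frac{w_i^0}{\mu_0}\cdot\frac{\hat s_i^{\,-\rho}-1}{\rho}.
\]

\begin{lemma}\label{lem:invariant}
All iterates and arcs of Algorithm~\ref{alg} lie in $\cN_0(\beta)$. Every iterate satisfies $\|\r(\v^k,t_k)\|_{\v^k}\le\kappa\rho$, and every iteration satisfies
\begin{equation}\label{potential}
\Psi(\v^{k+1})-\Psi(\v^k)\ge h_k\left(\tfrac14E_k^2-4p\right).
\end{equation}
\end{lemma}
\begin{proof}
We use induction, starting from $\r(\v^0,1)=\0$, and drop the index $k$. As $E\ge1$, we have $h\le4\kappa\rho$, so $t$ never falls below $\epsilon/2$. By Lemma~\ref{lem:bounds}, the last three lemmas apply at the current point.

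We have $\|\d_1\|_\v\le5\kappa\rho$. Lemma~\ref{lem:step} then gives $\|\d_2\|_\v\le250\kappa^2\rho=\kappa\rho/4$. For $\alpha\in[0,\pi/2]$,
\[
\v(\alpha)=\v+\bde\bigl(-\d_1\sin\alpha+\d_2(1-\cos\alpha)\bigr),
\]
and the argument of $\bde$ has $\gamma\le6\kappa$. So the arc lies in $\cN_0(\beta)$ by Lemma~\ref{lem:self}. The new residual is $\r+h\e-\d_1+\d_2+\q=\d_2+\q$. By Lemma~\ref{lem:step}, its norm at the new point is at most $2(250+180)\kappa^2\rho\le\kappa\rho$.

It remains to prove (\ref{potential}). The relative change of $\s$ in this iteration is $-h\P(\e+\g)$, where $\g=(\r-\d_2)/h$ satisfies $[\g]\le E/3$. Let $g'_i=\exp(-r_i)-1$. Then $[\g']\le2|\r|/\sqrt\rho\le E/10$. Convexity of $\Psi$ in $\s$ and (\ref{wformula}) give
\[
\Psi(\v^{k+1})-\Psi(\v^k)\ge\frac{\mu}{t\mu_0}\,h\,\langle\e+\g',\P(\e+\g)\rangle .
\]
Since $E^2\ge[\e]^2=E^2-|\e|^2\ge E^2-2p$, the inner product is at least
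\[
E^2-2p-\tfrac13E^2-\tfrac1{10}\cdot\tfrac43E^2\ge\tfrac12E^2-2p .
\]
Finally, $\mu/(t\mu_0)\in[\frac12,2]$ by Lemma~\ref{lem:bounds}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let (\ref{QP}) be $\beta$-traceable. Algorithm~\ref{alg} and its line variant stop after at most
\[
12000\,\frac{\sqrt p}{\beta}\,\ln^2\frac{400p^2}{\epsilon}
\]
iterations, at a point of $\cN_0(\beta)$ with
\[
\z^{\T}\s\le2p\,\epsilon\mu_0,\qquad |f(\x)-f(\x^*)|\le3p\Lambda\,\epsilon\mu_0 .
\]
Here $\x^*$ is the limit of the central path. Under (A1) or (A2), $f(\x^*)$ is the global minimum of (\ref{QP}).
\end{theorem}
\begin{proof}
Suppose that $K$ iterations have been performed. Then $\sum_kh_k=\ln(1/t_K)\le\Lambda$. We have $\Psi(\v^0)=0$, and Lemma~\ref{lem:bounds} gives $\Psi(\v^K)\le2p(\exp(\rho\Lambda)-1)/\rho\le4p\Lambda$. Summing (\ref{potential}), we get $\sum_kh_kE_k^2\le32p\Lambda$. By the Cauchy--Schwarz inequality,
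\[
4\kappa\rho K=\sum_kh_kE_k\le\sqrt{32p}\,\Lambda .
\]
With (\ref{param}), this is the iteration bound.

By Lemma~\ref{lem:bounds}, the final weights satisfy $\epsilon\mu_0/4\le w_i\le2\epsilon\mu_0\le\mu_0$, which bounds $\z^{\T}\s$. For the objective, define on $\cW(\beta)$
\[
V(\w')=f(\x(\w'))-\sum_iw'_i\ln\hat s_i(\w').
\]
Since $\x(\w')$ is a critical point of $B_{\w'}$, we have $\partial V/\partial w_i'=-\ln\hat s_i(\w')$. If $\w'\le\mu_0\e$, then $\hat s_i\hat z_i\le1$, and (\ref{mono}) gives $\hat s_i,\hat z_i\le5p$. Therefore
\begin{equation}\label{srange}
\frac{w_i'}{10p\mu_0}\le\hat s_i(\w')\le5p .
\end{equation}
As $\lambda\to0$, (\ref{srange}) shows that $V(\lambda\mu_0\e)\to f(\x^*)$ and that $V(\lambda\w)-V(\lambda\mu_0\e)=O(\lambda\ln(1/\lambda))$. Integrating $\nabla V$ along the ray through $\w$ now gives
\[
f(\x(\w))-f(\x^*)=\int_0^1\sum_iw_i\ln\frac{\hat s_i(\w)}{\hat s_i(\lambda\w)}\,d\lambda .
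\]
By (\ref{srange}), each logarithm is at most $\ln(200p^2/(\lambda\epsilon))$ in absolute value. So the integral is at most $2p\epsilon\mu_0(\Lambda+1)\le3p\Lambda\epsilon\mu_0$ in absolute value.
\end{proof}

\begin{remark}
The assumption need not be checked in advance. On any problem (\ref{QP}), the algorithm either returns a point of $\cF$ with $\z^{\T}\s\le2p\epsilon\mu_0$ within the stated number of iterations, or its failure proves that $\M$ is singular somewhere in $\cN_0(\beta)$.
\end{remark}

\begin{remark}
The usual rounding gives an exact solution. Let $\beta$ be fixed and let the data be rational of length $L$, so that we may take $\mu_0\le2^{O(L)}$. Run the algorithm with $\epsilon=2^{-CL}$ for a large constant $C$. To the primal and dual feasibility conditions add, for each $i$, the equation that sets the smaller of the final $s_i,z_i$ to zero. By the standard size and error bounds for linear systems \cite[Chapter 10]{sch86}, this system has a solution within $2^{O(L)}\sqrt\epsilon$ of the output.

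Its solutions are KKT points, and $f$ is constant on them because $\nabla f(\x)^{\T}(\x'-\x)=\z^{\T}(\s'-\s)=0$. For the same reason, every KKT value of $f$ is a rational number of length $O(L)$. Theorem~\ref{thm:main} then forces the constant to equal $f(\x^*)$. Under (A2), $O(\sqrt p\,L^2)$ iterations and one linear program thus give an exact global minimizer.
\end{remark}

\section{Two families of hard problems}\label{sec:hard}

\subsection{The width of the neighborhood}

For a large integer $N$, let
\[
U=4N2^N,\qquad R=U^4,\qquad \beta=N^{-3}U^{-2}.
\]
The variables are $y_0=u$ and $y_1,\dots,y_N$. With $\ell_j=y_{j-1}-2^{-j}U$, consider
\begin{equation}\label{zigzag}
\begin{array}{rl}
\min&\displaystyle\frac{u^2}{2U^2}+\sum_{j=1}^N(y_j^2-\ell_j^2)\\[3mm]
\text{s.t.}&u\ge0,\qquad s_j^\pm:=y_j\pm\ell_j\ge0\ \ (j=1,\dots,N),\qquad y_N\le R .
\end{array}
\end{equation}
All variables lie in $[0,R+U]$. We have $p=2N+2$, and we may take $\mu_0\ge2$ with $\ln\mu_0=O(N)$. The quadratic terms telescope, so $\Q$ has rank two and one negative eigenvalue.

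\begin{theorem}\label{thm:lower}
For large $N$, problem (\ref{zigzag}) satisfies (A1). Consider a path in $\cN(\beta)$ from a point with $\min_iw_i\ge2$ to a point with $\min_iw_i\le1/8$. If it consists of line segments, it has $\Omega(\beta^{-1}\ln^{-5}(1/\beta))$ of them. If it consists of elliptic arcs, it has $\Omega(\beta^{-1/2}\ln^{-5/2}(1/\beta))$ of them.
\end{theorem}
\begin{proof}
\emph{Coordinates.} On the interior of the feasible set we use $a_0=u$ and $a_j=(s_j^+s_j^-)^{1/2}$. Then $0<a_j\le2R$ and $y_j=(\ell_j^2+a_j^2)^{1/2}$. Also $s_j^\pm=a_j\exp(\pm\theta_j)$, where $\theta_j=\operatorname{arsinh}(\ell_j/a_j)$. Let $\sigma=\min_{j\ge1}a_j$, and let $\e_j$ denote the coordinate vectors. We have
\[
\nabla y_j=\frac{\ell_j\nabla y_{j-1}+a_j\e_j}{y_j},\qquad
\nabla\theta_j=\frac{a_j\nabla y_{j-1}-\ell_j\e_j}{a_jy_j}.
\]
Since $\e_j\perp\nabla y_{j-1}$, induction gives $\|\nabla y_j\|=1$ and $\|\nabla\theta_j\|=1/a_j$. The matrix $\nabla^2y_j$ equals $(\ell_j/y_j)\nabla^2y_{j-1}$ plus a positive semidefinite matrix of norm $1/y_j$. The second partial derivatives of $\operatorname{arsinh}(\ell/a)$ are $O(a^{-2})$. Hence
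\[
\|\nabla^2y_j\|\le N/\sigma,\qquad\|\nabla^2\theta_j\|=O(N/\sigma^2).
\]
If $\sigma\ge U$, then $\ell_2,\dots,\ell_N\ge0$, and so $\nabla^2y_N\succeq\0$. Finally,
\[
\a^{\T}\nabla y_j-y_j=\frac{\ell_j}{y_j}(\a^{\T}\nabla y_{j-1}-\ell_j),\qquad
\a^{\T}\nabla\theta_j=\frac{\a^{\T}\nabla y_{j-1}-\ell_j}{y_j}.
\]
By induction, $|\a^{\T}\nabla y_j-y_j|\le(1-2^{-j})U$ and $|\a^{\T}\nabla\theta_j|\le U/\sigma$.

Let $\w\in\cW(\beta)$ have entries $w_0,w_j^\pm,w_c$, in the order of the constraints, and let $\mu$ be the smallest. All entries lie in $[\mu,(1+2\beta)\mu]$. We split $B_\w=B_1+B_2+B_3$, where
\begin{gather*}
B_1=\frac{u^2}{2U^2}-w_0\ln u+\sum_{j\ge1}\bigl(a_j^2-(w_j^++w_j^-)\ln a_j\bigr),\\
B_2=\sum_{j\ge1}(w_j^--w_j^+)\theta_j,\qquad B_3=-w_c\ln(R-y_N).
\end{gather*}

\emph{Proof of (A1).} Consider a critical point of $B_\w$. The equation $\a^{\T}\nabla B_\w=0$ gives $(y_N-U)/(R-y_N)\le O(N)(1+1/\sigma)$. Adding one to both sides, we get
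\begin{equation}\label{cap}
\frac1{R-y_N}=O\!\left(\frac{N(1+1/\sigma)}R\right).
\end{equation}
Choose $j\ge1$ with $a_j=\sigma$. The equation $a_j\,\partial B_\w/\partial a_j=0$ and (\ref{cap}) give
\[
\sigma^2\ge\mu\bigl(1-O(N\beta)-O(N(\sigma+1)/R)\bigr).
\]
Therefore either $\sigma\ge R/N^2$ or $\sigma^2\ge\mu/2$.

We have $\nabla^2B_1\succeq(U^{-2}+\mu/(4R^2))\I$. The norm of $\nabla^2B_2$ is $O(N^2\beta\mu/\sigma^2)$, which is $o(\mu/R^2)$ in the first case and $o(U^{-2})$ in the second. If $\sigma\ge U$, then $\nabla^2B_3\succeq\0$. Otherwise the second case holds, and by (\ref{cap}) the negative eigenvalues of $\nabla^2B_3$ have size $O(N^2U/R)=o(U^{-2})$. So $\nabla^2B_\w\succ\0$. At a critical point this Hessian is congruent to $\M$, and (A1) follows.

\emph{Counting.} We may restrict the path to a portion on which $\mu$ stays in $[1/8,2]$ and crosses this interval. There $\sigma\ge1/4$, so $\|\nabla B_2+\nabla B_3\|=O(U^{-2})$. The critical point equations then give $a_j^2=\mu+O(U^{-2})$ for $j\ge1$, and $u=U\sqrt\mu+O(1)$. In particular $y_N=O(U)$. The multiplier $z_c=w_c/(R-y_N)$ therefore satisfies
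\begin{equation}\label{product}
s_N^+s_N^-=Rz_c+O(U^{-2})=(u/U)^2+O(U^{-1}).
\end{equation}

If all $a_j$ with $j\ge1$ were zero, $\ell_N$ would be a zigzag function of $u\in[0,U]$, with $2^{N-1}$ linear pieces of length $8N$ running between $-4N$ and $4N$. The actual $\ell_N$ differs from it by at most $\sum_{j\ge1}a_j\le2N$. Along the path, $u$ crosses $[U/2,U]$. So there are $2^{N-2}$ disjoint portions of the path, on each of which $u$ varies by at most $8N$, while $\ell_N$ stays in $[-1,1]$ and crosses this interval. An ellipse meets the hyperplane $\ell_N=0$ in at most two points unless it lies in it. Hence $\Omega(2^N)$ elliptic arcs are needed.

On each of these portions, $s_N^\pm$ lie between two positive constants, and their product varies by $O(2^{-N})$ because of (\ref{product}). Consider a line segment within the portion. As $z_c$ is affine on it, taking the second difference of (\ref{product}) over its endpoints and midpoint gives $\Delta s_N^+\,\Delta s_N^-=O(U^{-2})$. One of these increments is thus $O(1/U)$. Since the product is nearly constant, the other is $O(2^{-N})$. So $\ell_N$ changes by $O(2^{-N})$ on the segment, and each portion contains $\Omega(2^N)$ breakpoints. In total, $\Omega(4^N)$ segments are needed. The stated bounds follow from $1/\beta=16N^54^N$.
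\end{proof}

By Theorem~\ref{thm:main} with $\epsilon=1/(16\mu_0)$, the line variant produces such a path with $O(\beta^{-1}\ln^{5/2}(1/\beta))$ segments. Its dependence on $\beta$ is therefore optimal up to logarithmic factors. The example also shows that nonsingularity along the central path alone is not enough, since this path is nonsingular and crosses a hyperplane exponentially often.

\subsection{Quadratic constraints}

For nonlinear constraints we define $B_\w$ in the same way, and $\cN(\beta)$ through its critical points. For large $K$, consider
\begin{equation}\label{qcqp}
\begin{array}{rl}
\min&u+K(y_1-u^2)+K(y_2-y_1^2)\\
\text{s.t.}&u\ge0,\qquad y_1\ge u^2,\qquad y_2\ge y_1^2,\qquad y_2\le1 .
\end{array}
\end{equation}
The feasible set is convex and lies in the unit cube, and (\ref{Gamma}) holds with $\Gamma=4K$. An analogue of Theorem~\ref{thm:main} would give a path of $O(\ln^2K)$ arcs.

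\begin{proposition}\label{prop:qcqp}
For every $\w>\0$, the barrier function of (\ref{qcqp}) has exactly one critical point, and its Hessian there is positive definite. Nevertheless, a path of segments and elliptic arcs in $\cN(1/2)$ from $\min_iw_i\ge1$ to $\min_iw_i\le1/16$ has $\Omega(K^{1/3})$ pieces.
\end{proposition}
\begin{proof}
In the coordinates $u$, $s_1=y_1-u^2$ and $s_2=y_2-y_1^2$,
\[
B_\w=u-w_0\ln u+\sum_{i=1}^2(Ks_i-w_i\ln s_i)-w_3\ln\bigl(1-s_2-(u^2+s_1)^2\bigr).
\]
This function has a convex domain and a positive definite Hessian, which proves the first claim. At the critical point, $s_i\le w_i/K$ for $i=1,2$, and
\[
w_0/u=1+4w_3uy_1/(1-y_2).
\]
So in $\cN(1/2)$ we have $u>1/4$ when $\min_iw_i=1$, and $u\le1/8$ when $\min_iw_i\le1/16$. The path therefore crosses the range $u\in[1/8,1/4]$ within distance $O(1/K)$ of the curve $(u,u^2,u^4)$.

The primal part of each piece lies in a plane $c_0+c_1u+c_2y_1+c_3y_2=0$ with $\sum_ic_i^2=1$. Suppose that the piece covers a subinterval of length $l$ during this crossing. On that interval, $c_0+c_1u+c_2u^2+c_3u^4=O(1/K)$. By Markov's inequality, the derivatives of this polynomial of orders $0$ to $3$ are $O(1/(Kl^3))$ there. The Wronskian of $1,u,u^2,u^4$ is $48u$, so the largest of these derivatives is bounded away from zero. Hence $l=O(K^{-1/3})$.
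\end{proof}

\section{Conclusions}\label{sec:conclusions}

For quadratic programs over polytopes, the nonsingularity assumption of path-following methods says exactly that the weighted centers can be chosen continuously. On a neighborhood of fixed width, this suffices for an $O(\sqrt p\ln^2(p/\epsilon))$ iteration bound, without convexity and without a bound on the inverse. The examples show that both the width and the linearity of the constraints matter. We have not optimized the constants or tested the algorithm numerically. Two questions remain open: whether the second logarithm can be removed, and where between $\beta^{-1/2}$ and $\beta^{-1}$ the cost of elliptic arcs lies.

\end{document}
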